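# Partial facial reduction by substitution: short proofs of sparsity, maximum rank and dual recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the guarantees behind the partial facial reduction method of Permenter and Parrilo. Sparsity is preserved because replacing a variable by a multiple of another never increases the number of terms in an expression. This observation removes the graphs, paths and case distinctions of earlier proofs. Maximum rank of the computed certificate follows from one comparison with an orthogonal projector. The conditions for dual solution recovery follow from completing a square and from row reduction. Only elementary linear algebra is used.

## 1 Introduction

A semidefinite program (SDP) that is feasible but not strictly feasible can be rewritten over a smaller positive semidefinite (PSD) cone. Facial reduction finds this cone from a sequence of certificates. Permenter and Parrilo [14] made the procedure practical by seeking certificates only in a tractable subcone, such as the scaled diagonally dominant matrices. A small instance shows why this choice also keeps the data sparse.

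**Motivating example.** Consider the constraint

$$
\mathcal A(y)=\begin{pmatrix} y_1&y_2&y_3\\ y_2&4y_2-4y_1&y_4\\ y_3&y_4&1\end{pmatrix}\succeq 0 .
$$

For $w=(2,-1,0)^T$, the quantity $w^T\mathcal A(y)w$ is identically zero. Feasibility therefore forces $\mathcal A(y)w=0$, that is, $y_2=2y_1$ and $y_4=2y_3$. It remains to require $x^T\mathcal A(y)x\ge0$ on the plane $w^Tx=0$. Substituting $x_2=2x_1$ gives

$$
\begin{pmatrix} 20y_2-15y_1&y_3+2y_4\\ y_3+2y_4&1\end{pmatrix}\succeq0 .
$$

The substitution sends monomials to monomials, so no data matrix gains non-zero entries. For the same reason, any other equation with two terms would still have at most two, and we could substitute again. This is the entire sparsity argument.

Section 2 recalls the algorithm and states the theorem. Section 3 proves the sparsity and rank guarantees. Section 4 verifies equivalence of the reduced problem and gives two examples. Section 5 treats the dual.

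### 1.1 Prior work

Facial reduction is due to Borwein and Wolkowicz [5], and the partial version to Permenter and Parrilo [14]. Their recovery conditions build on work of Pataki [13].

The sparsity guarantee rests on the fact that the kernel of a scaled diagonally dominant matrix has a basis with disjoint supports. The proofs known to us all pass through a graph. Chen and Toledo [6] describe the kernel using connected components and gain graphs. The proof in [14, Proposition 1] makes two arguments along paths to bound the corank of each component. The recent proof of Hu and Xu [10, Proposition 1] starts, as ours does, from a sum of squares of two-term forms (see [3, 4]). It then builds a multigraph with marked vertices and analyzes three outcomes of a labelling procedure.

The mechanism we use instead is familiar elsewhere. It underlies the removal of doubleton equations in linear programming presolve [2], and it is the linear case of the principle that elimination preserves binomials [8]. Conradi and Kahle [7, Proposition 2.2] characterize kernel bases with disjoint supports by the reduced row echelon form.

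The auxiliary program for maximum rank is from [14]. For linear inequalities, the device of capping variables at one and rescaling goes back at least to Freund, Roundy and Todd [9]; see also [11, Section 3.2]. The block matrix criterion in Section 5.1 is essentially that of Albert [1].

### 1.2 Contributions

No statement in [14] is labelled a theorem. We take its main result to be the set of guarantees announced in its list of contributions, and we collect them in Theorem 1. The statements are theirs, and our contribution is the proof.

**Sparsity.** A one-line inequality (Lemma 1) produces the kernel basis, carries it across iterations, and bounds the non-zeros of the reduced data. Earlier proofs first analyze the certificate component by component. Here its block structure is a corollary.

**Maximum rank.** The proof in [14, Lemmas 6 and 7] first identifies the optimal value with the largest sum of block ranks. It then shows by contradiction that maximizing this sum maximizes rank. We obtain both conclusions from one matrix inequality.

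**Dual solution recovery.** The proof of [14, Proposition 3] uses Farkas' lemma, compares the ranges of two adjoint maps, and checks feasibility and cost separately. We encode feasibility and cost in a single affine function and row-reduce once.

The arguments for parts (a) and (d) of Theorem 1 are standard and are included for completeness.

## 2 Background on partial facial reduction

### 2.1 Notation and preliminaries

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices and $\mathbb S^n_+$ for the PSD cone. We put $X\cdot Y=\operatorname{Tr}X^TY$, and $\operatorname{nnz}$ counts non-zero entries. A *basis matrix* of a subspace is a matrix whose columns form a basis of it. Empty matrices are allowed.

For $X\succeq0$, a factorization $X=LL^T$ shows that

$$
Xv=0\iff v^TXv=0. \tag{1}
$$

In particular, $0\preceq X\preceq Y$ implies $\operatorname{null}Y\subseteq\operatorname{null}X$, or equivalently $\operatorname{range}X\subseteq\operatorname{range}Y$.

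Fix $C,A_1,\dots,A_m\in\mathbb S^n$ and $b\in\mathbb R^m$. Put $\mathcal A(y)=C-\sum_jy_jA_j$, and let $\mathcal A^\perp$ be the space of $S\in\mathbb S^n$ with $S\cdot\mathcal A(y)=0$ for all $y$. The primal and dual problems are

$$
\text{(P)}\quad \max\{b^Ty:\mathcal A(y)\succeq0\},\qquad
\text{(D)}\quad \min\{C\cdot X: A_j\cdot X=b_j\ \forall j,\ X\succeq0\}.
$$

### 2.2 Faces of the PSD cone

The non-empty faces of $\mathbb S^n_+$ are the sets $\mathcal F=U\mathbb S^d_+U^T$, where $U\in\mathbb R^{n\times d}$ has independent columns [3, 12]. Let $V$ be a basis matrix of $\operatorname{null}U^T$. Since $(U,V)$ is invertible, each $X\in\mathbb S^n$ has a unique expression

$$
X=(U,V)\begin{pmatrix}W&Z\\Z^T&R\end{pmatrix}(U,V)^T. \tag{2}
$$

With the invertible matrices $\Gamma=U^TU$ and $\Delta=V^TV$, we have

$$
U^TXU=\Gamma W\Gamma,\qquad U^TXV=\Gamma Z\Delta,\qquad V^TXV=\Delta R\Delta. \tag{3}
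$$

The face $\mathcal F$ is given by $W\succeq0$, $Z=0$, $R=0$. Its dual cone is given by $U^TXU\succeq0$, that is, by $W\succeq0$. Accordingly, the *reduced dual* (R/D) is problem (D) with $X\succeq0$ relaxed to $W\succeq0$.

### 2.3 Approximations of the PSD cone

Given $d\times k$ matrices $G_1,\dots,G_p$, put $G=(G_1,\dots,G_p)$. Certificates are sought in cones of the form

$$
\mathcal K=\Big\{\sum_{l}G_lX_lG_l^T:X_l\in\mathbb S^k_+\Big\}
=\{GQG^T:Q=\operatorname{diag}(X_1,\dots,X_p)\succeq0\}. \tag{4}
$$

A symmetric matrix $E$ is *diagonally dominant* if $E_{ii}\ge\sum_{j\ne i}|E_{ij}|$ for all $i$. The cone $\mathcal{SDD}^d$ of *scaled diagonally dominant* matrices consists of the products $DED$, where $E$ is diagonally dominant and $D$ is a positive definite diagonal matrix.

For $H\in\mathcal{SDD}^d$ there are vectors $w_t$ such that

$$
x^THx=\sum_t(w_t^Tx)^2,\qquad \operatorname{nnz}(w_t)\le2. \tag{5}
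$$

To see this, replace $x$ by $Dx$ in the well-known identity

$$
x^TEx=\sum_i\Big(E_{ii}-\sum_{j\ne i}|E_{ij}|\Big)x_i^2+\sum_{i<j}|E_{ij}|\,\big(x_i+\operatorname{sign}(E_{ij})x_j\big)^2 .
$$

One may instead define $\mathcal{SDD}^d$ by sums of PSD matrices supported on $2\times2$ principal submatrices, which gives a cone of the form (4). Then (5) follows by factoring each summand. The two definitions agree [4], but we need only (5).

### 2.4 The algorithm and its guarantees

**Algorithm 1 (partial facial reduction [14]).** Start with $U_0=I$ and $d_0=n$. For $i=0,1,\dots$:

1. Choose a cone $\mathcal K_i\subseteq\mathbb S^{d_i}_+$ of the form (4).
2. Find $S_i\in\mathcal A^\perp$ with $H_i:=U_i^TS_iU_i\in\mathcal K_i\setminus\{0\}$. If there is none, stop.
3. Choose a basis matrix $B_i\in\mathbb R^{d_i\times d_{i+1}}$ of $\operatorname{null}H_i$, and set $U_{i+1}=U_iB_i$.

One may also stop early. The choice $\mathcal K_i=\mathbb S_+^{d_i}$ gives ordinary facial reduction.

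Since $d_{i+1}=d_i-\operatorname{rank}H_i$, one wants $H_i$ to have maximum rank in $\mathcal M\cap\mathcal K_i$, where $\mathcal M=U_i^T\mathcal A^\perp U_i$. For this purpose [14] solves

$$
\text{maximize }\operatorname{Tr}T\quad\text{subject to}\quad GQG^T\in\mathcal M,\quad Q\succeq T,\quad I\succeq T\succeq0, \tag{6}
$$

where $Q$ and $T$ are block diagonal with $p$ symmetric blocks of order $k$. For $k=1$ this is a linear program.

**Theorem 1 (Permenter and Parrilo).** *Let $U\in\mathbb R^{n\times d}$ be the last matrix $U_i$ produced by Algorithm 1, and let $V$ be a basis matrix of $\operatorname{null}U^T$.*

**(a) Equivalence.** *The algorithm makes at most $n$ reductions, and $\mathcal A(y)\succeq0$ if and only if*

$$
U^T\mathcal A(y)U\succeq0,\qquad U^T\mathcal A(y)V=0,\qquad V^T\mathcal A(y)V=0 .
$$

**(b) Sparsity.** *The kernel of a scaled diagonally dominant matrix has a basis with disjoint supports. If every $H_i$ is scaled diagonally dominant and such bases are used in step 3, then the columns of $U$ have disjoint supports and*

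$$
\operatorname{nnz}(U^TXU)\le\operatorname{nnz}(X)\qquad\text{for all }X\in\mathbb S^n .
$$

*If, moreover, every $H_i$ is diagonal, then the columns of $U$ can be scaled and ordered so that $U^TXU$ is a principal submatrix of $X$ for all $X$.*

**(c) Maximum rank.** *For any subspace $\mathcal M$ and any cone $\mathcal K$ of the form (4), program (6) has an optimal solution. At every optimal solution, $Q$ has maximum rank among feasible points, and $GQG^T$ has maximum rank in $\mathcal M\cap\mathcal K$.*

*For the last two parts, suppose that exactly one reduction was made, and choose $V$ so that $S_0=VV^T$.*

**(d) Recovery.** *Let $X$ be optimal for (R/D), written as in (2). Then $X+\alpha S_0$ is optimal for (D) for some $\alpha\in\mathbb R$ if and only if $\operatorname{null}W\subseteq\operatorname{null}Z^T$.*

**(e) Guaranteed recovery.** *Suppose that $V^T\mathcal A(y)V=0$ implies $U^T\mathcal A(y)V=0$. If (R/D) has an optimal solution, then it has one with $Z=0$.*

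In [14], part (a) is Lemma 3 with Section 4.1, and part (b) is Proposition 2 with the kernel statement of Proposition 1. Part (c) is Lemma 7 with Corollaries 2 and 3, part (d) is Lemma 9, and part (e) is Proposition 3. The choice of bases in (b) is implicit there, and Example 2 shows that it cannot be left arbitrary.

## 3 Our approach

### 3.1 Sparsity by substitution

Call $B$ a *substitution matrix* if each of its rows has at most one non-zero entry. Equivalently, its columns have disjoint supports. The change of variables $x=Bz$ replaces each $x_i$ by zero or by a multiple of a single $z_j$.

**Lemma 1.** *If $B$ is a substitution matrix, then $\operatorname{nnz}(MB)\le\operatorname{nnz}(M)$ for every $M$ of compatible size.*

*Proof.* Each term of $MB=\sum_{M_{ij}\neq0}M_{ij}\,e_i(e_j^TB)$ has at most one non-zero entry. ∎

Applying the lemma to one row at a time shows that a product of substitution matrices is a substitution matrix.

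**Proof of Theorem 1(b).** Let $H$ be scaled diagonally dominant. By (1) and (5), its kernel is defined by equations $w_t^Tx=0$ with at most two terms each. We impose them one at a time, maintaining a substitution matrix $B$ that is a basis matrix of the current solution space. Initially $B=I$.

With $x=Bz$, the next equation reads $(w_t^TB)z=0$. By Lemma 1 it still has at most two terms. Unless it is vacuous, solve it for one variable, as $z_j=cz_k$ or $z_j=0$. Eliminating $z_j$ multiplies $B$ on the right by a substitution matrix. The final $B$ is the required basis matrix of $\operatorname{null}H$.

It follows that $U=B_0B_1\cdots$ is a substitution matrix. Since $U^TX=(XU)^T$, two uses of Lemma 1 give

$$
\operatorname{nnz}(U^TXU)\le\operatorname{nnz}(U^TX)=\operatorname{nnz}(XU)\le\operatorname{nnz}(X).
$$

If $H_i$ is diagonal, its kernel is a coordinate subspace, so the disjoint supports of a basis are singletons. When this holds for all $i$, the columns of $U$ are non-zero multiples of distinct coordinate vectors. ∎

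The remaining assertion of [14, Proposition 1] was not needed above, but it now follows quickly.

**Corollary 1.** *After a symmetric permutation, a scaled diagonally dominant matrix $H$ is block diagonal, with each block positive definite or of corank one.*

*Proof.* If $i\ne j$ and $H_{ij}\ne0$, then some $w_t$ in (5) has support $\{i,j\}$. A kernel vector therefore vanishes at both indices or at neither. So the disjoint supports of the $r$ kernel basis vectors, together with the set of remaining indices, split $H$ into diagonal blocks. The first $r$ blocks are singular and the total corank is $r$. Hence each has corank one, and the last block, if present, is positive definite. ∎

### 3.2 Maximum rank by comparison with a projector

The idea is that any feasible $T$ in (6) can be rounded up to a projector.

**Proof of Theorem 1(c).** Let $(Q,T)$ be feasible; $(0,0)$ is one such pair. Let $Q'\succeq0$ be any block diagonal matrix with $GQ'G^T\in\mathcal M$. The orthogonal projector $P$ onto $\operatorname{range}(Q+Q')$ is block diagonal, and $(t(Q+Q'),P)$ is feasible for large $t$. From $0\preceq T\preceq Q+Q'$ and $T\preceq I$ we get

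$$
T=PTP\preceq P .
$$

Thus $\operatorname{Tr}T\le\operatorname{Tr}P$, with equality only if $T=P$. Traces of projectors take finitely many values, so the maximum in (6) is attained.

If $(Q,T)$ is optimal, then $T=P$, and so

$$
\operatorname{null}Q\subseteq\operatorname{null}T=\operatorname{null}(Q+Q')\subseteq\operatorname{null}Q'.
$$

By (1), $\operatorname{null}GQG^T=\{v:G^Tv\in\operatorname{null}Q\}$, and likewise for $Q'$. Hence also $\operatorname{null}GQG^T\subseteq\operatorname{null}GQ'G^T$. Since $Q'$ was arbitrary, both rank claims follow. ∎

## 4 Reduced problems and illustrative examples

### 4.1 Equivalence of the reduced problem

**Proof of Theorem 1(a).** Each reduction lowers $d_i$, so there are at most $n$. Put $\mathcal F_i=U_i\mathbb S^{d_i}_+U_i^T$. For an element $U_iLL^TU_i^T$ of $\mathcal F_i$,

$$
S_i\cdot U_iLL^TU_i^T=\operatorname{Tr}L^TH_iL .
$$

By (1), this vanishes exactly when the columns of $L$ lie in $\operatorname{null}H_i=\operatorname{range}B_i$. Hence $\mathcal F_i\cap S_i^\perp=\mathcal F_{i+1}$. Every $\mathcal A(y)$ is orthogonal to every $S_i$, so $\mathcal A(y)\succeq0$ if and only if $\mathcal A(y)\in U\mathbb S^d_+U^T$. By (3), this is the stated system. ∎

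### 4.2 Illustrative examples

**Example 1 (cycles need no separate treatment).** Let

$$
x^THx=(x_1-2x_2)^2+(x_2+x_3)^2+(x_1+\gamma x_3)^2,\qquad\gamma\neq0 .
$$

A graph search must test whether the ratios around this triangle are consistent. Substituting $x_1=2x_2$ and then $x_2=-x_3$ simply turns the third equation into $(\gamma-2)x_3=0$, which is handled like any other. The kernel is spanned by $(-2,-1,1)^T$ if $\gamma=2$, and is zero otherwise.

**Example 2 (the bases matter).** The outcome of Algorithm 1 can depend on the bases chosen [10, Remark 2.1], and so can its sparsity. Take $n=4$, $S_0=e_4e_4^T$ and $S_1=aa^T$ with $a=(1,1,1,0)^T$. Let $\mathcal A(y)$ range over all symmetric matrices orthogonal to both.

With $B_0=(e_1-e_3,\ e_2-e_3,\ e_3)$, both $H_0=S_0$ and $H_1=\operatorname{diag}(0,0,1)$ are diagonal. Yet

$$
\operatorname{range}U_2=\{x:x_1+x_2+x_3=0,\ x_4=0\}
$$

has no basis with disjoint supports. Indeed, one of two disjoint non-empty subsets of $\{1,2,3\}$ is a singleton, and this plane contains no coordinate vector.

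## 5 Recovery of dual solutions

The cost of $X$ and the left-hand sides of its equality constraints are, up to sign, the coefficients of one affine function of $y$:

$$
C\cdot X-\sum_jy_j\,(A_j\cdot X)
=W\cdot U^T\mathcal A(y)U+2\,Z\cdot U^T\mathcal A(y)V+R\cdot V^T\mathcal A(y)V. \tag{7}
$$

Both sides equal $\mathcal A(y)\cdot X$. A change of $X$ that preserves this function preserves both the cost and the equality constraints.

### 5.1 When recovery succeeds

**Proof of Theorem 1(d).** Adding $\alpha S_0$ preserves (7), and (R/D) is a relaxation of (D). So $X+\alpha S_0$ is optimal for (D) exactly when it is PSD, that is, when

$$
N=\begin{pmatrix}W&Z\\Z^T&R+\alpha I\end{pmatrix}\succeq0 .
$$

If $N\succeq0$ and $Wu=0$, then (1), applied to $N$ and the vector $(u,0)$, gives $Z^Tu=0$.

Conversely, if $\operatorname{null}W\subseteq\operatorname{null}Z^T$, then $Z=WK$ for some $K$. The quadratic form of $N$ at $(u,v)$ equals

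$$
(u+Kv)^TW(u+Kv)+v^T(R+\alpha I-K^TWK)v ,
$$

which is non-negative for all $(u,v)$ once $\alpha$ is large. ∎

### 5.2 Guaranteeing recovery in advance

**Lemma 2.** *Let $f,g_1,\dots,g_q$ be affine functions on $\mathbb R^m$, and suppose that $f$ vanishes wherever all the $g_l$ do. Then the linear span of the $g_l$ contains $f$ or the constant function $1$.*

*Proof.* Row-reduce the system $g_1=\dots=g_q=0$. If no non-zero constant appears, the system is consistent, and subtracting a combination of the $g_l$ from $f$ removes all pivot variables. The remainder involves only free variables and vanishes for all their values, so it is zero. ∎

**Proof of Theorem 1(e).** Let $X$ be optimal for (R/D), written as in (2). Apply Lemma 2 to $f(y)=2\,Z\cdot U^T\mathcal A(y)V$ and the entries of $V^T\mathcal A(y)V$. It gives a symmetric $R'$ for which $R'\cdot V^T\mathcal A(y)V$ is identically $1$ or identically $f(y)$.

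In the first case, by (7), replacing $R$ with $R-R'$ keeps $X$ feasible and lowers its cost by one, which is impossible. In the second, replacing $(Z,R)$ with $(0,R+R')$ changes neither $W$ nor the function (7). The resulting matrix is therefore optimal. ∎

## 6 Conclusion

A scaled diagonally dominant certificate amounts to a list of two-term equations, and partial facial reduction eliminates them by substitution. This explains the preservation of sparsity without any analysis of the certificate's graph. One projector inequality, one completed square and one row reduction supply the rank and recovery guarantees.
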